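\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Fail}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Convergence windows beyond the sharp step-size constant for one-call reflection splittings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Shehu \cite{S} proved that the step-size bound $\frac1{2L}$ for forward-reflected-backward splitting is sharp, and that each instance of a planar linear family has a threshold, with convergence below it and divergence above it. We ask how far this threshold property extends. It fails for a pair of skew-symmetric $4\times4$ matrices on which the method converges at every step size except $1/L$. In fact every subset of $[1/L,\infty)$ is the set of failing step sizes of a pair of bounded skew operators on a (possibly nonseparable) Hilbert space. For monotone complex matrices with a forward operator of rank one, the property holds up to $1/L$ and no further. For general monotone matrices, convergence can resume arbitrarily close to $\frac1{2L}$, but only briefly. The supremum, over all finite dimensions, of the length of an interval of convergence that begins at a failing step size $(\frac12+\varepsilon)/L$ is $(2+o(1))\,\varepsilon/(L\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.
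\end{abstract}

\section{Result}

Consider a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, with $A$ maximally monotone and $B$ monotone and $L$-Lipschitz. Malitsky and Tam \cite[Theorem~2.5]{MT} proved that the \emph{forward-reflected-backward} iteration
\begin{equation}\label{eq:frb}
x_{k+1}=(I+\lambda A)^{-1}\bigl(x_k-2\lambda Bx_k+\lambda Bx_{k-1}\bigr)
\end{equation}
converges weakly to a solution if $0<\lambda<\frac1{2L}$. For linear $B$ this is also the \emph{reflected--forward--backward} iteration of Cevher and V\~u \cite{CV}, so our results apply to both methods.

Shehu \cite[Theorem~1]{S} showed that the matched skew $A=B=LJ$, with $J$ the planar rotation by $\pi/2$, defeats every $\lambda\ge\frac1{2L}$. For each member of the family $A=aI+\gamma J$, $B=J$, the same paper computes a threshold that separates convergence from divergence \cite[Theorems~2 and~4]{S}. We study whether such a threshold exists at all when $A$ and $B$ do not commute.

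The \emph{failure set} $\Fail=\Fail(A,B)$ consists of the $\lambda>0$ for which \eqref{eq:frb}, from some initial data, does not converge weakly to a solution. A \emph{window} is an interval $(a,b)$, $a<b\le\infty$, with $a\in\Fail$ and $(a,b)\cap\Fail=\varnothing$. An instance with a threshold has no window to the right of that threshold. A \emph{linear instance} is a pair of monotone real square matrices, of any size, with $\|B\|\le L$. This section constructs windows and finds where they can first occur in rank one. Section~\ref{sec:law} contains the main result, the sharp length of windows near $\frac1{2L}$.

We have $\Fail(cA,cB)=c^{-1}\Fail(A,B)$ for $c>0$, so we take $L=1$ in all proofs. The failure set of a finite direct sum is the union of the failure sets. A complex matrix $T$ is called monotone if $\re x^*Tx\ge0$ for all $x$. A monotone complex pair is a linear instance of twice the dimension, in which $i$ acts as $J$, and skew-Hermitian matrices become skew-symmetric. Conversely, complexifying a real instance does not change $\Fail$. Put
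\[
\mu=1/\lambda,\qquad M(u,\mu)=\mu uI+A+(1-u^2)B,\qquad D(u,\mu)=\det M(u,\mu).
\]
A root $u$ of $D(\cdot,\mu)$ is \emph{bad} if $u\ne0$ and $|1-u|\le1$, that is, if $0<|u|^2\le2\re u$.

\begin{lemma}[characteristic equation]\label{lem:char}
Let $A,B$ be monotone complex matrices with $\|B\|\le1$.
\begin{enumerate}
\item[(i)] $\lambda\in\Fail$ if and only if $D(\cdot,\mu)$ has a bad root. The set $\Fail$ is closed in $(0,\infty)$.
\item[(ii)] If $u,\mu\in\CC$, $D(u,\mu)=0$ and $\re u^2\le1$, then $\re(\mu u)\le|\im u^2|$.
\item[(iii)] If $\mu\ge1.9$, then every bad root satisfies $|\im u|\ge\mu/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Up to a nonzero constant, the characteristic polynomial of the state matrix $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is
\[
\det\bigl(r^2(I+\lambda A)-r(I-2\lambda B)-\lambda B\bigr)=\det\bigl(\lambda r^2M(1-1/r,\mu)\bigr).
\]
Since $D(1,\mu)=\det(\mu I+A)\ne0$, bad roots correspond to eigenvalues $r\ne1$ with $|r|\ge1$.

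The eigenvalue $1$, if present, is semisimple. Otherwise \eqref{eq:frb} has a solution $x_k=kv+v'$ with $v\ne0$. Then $v+\lambda(A+B)x_{k+1}=0$ for all $k$, so $v$ lies in both the kernel and the range of $A+B$. This is impossible, because a monotone matrix has the same kernel as its adjoint. The criterion follows.

The multiplicity of the eigenvalue $1$ is therefore $\dim\ker(A+B)$ for every $\lambda$. After dividing out this factor, $\Fail$ is the set where a continuously varying monic polynomial has a root of modulus at least $1$. Hence $\Fail$ is closed.

(ii) If $x$ is a unit null vector of $M$, monotonicity of $A$ gives
\begin{equation}\label{eq:test}
\re(\mu u)\le-\re\bigl((1-u^2)\,x^*Bx\bigr).
\end{equation}
Now use $\re x^*Bx\ge0$ and $|\im x^*Bx|\le1$.

(iii) Let $h=\re u>0$. By (ii) it suffices to exclude $\re u^2>1$. In that case $|1\pm u|^2<2h(h\pm1)$. By \eqref{eq:test}, $\mu h\le|1-u||1+u|$, so $\mu^2<4(h^2-1)$ and $h>4/3$. But $|1-u|\le1$ and $|1+u|^2\le1+4h$ then give $\mu^2\le h^{-2}+4h^{-1}<57/16<1.9^2$, a contradiction.
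\end{proof}

\begin{theorem}[prescribed failure sets]\label{thm:sets}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<a<\infty$, $a\le b\le\infty$ and $\frac1a+\frac1b\le2L$. There is a linear instance of skew-symmetric $4\times4$ matrices with $\Fail=[a,b]\cap\R$. In particular $\Fail=\{1/L\}$ occurs, and every finite union of closed intervals in $[1/L,\infty)$ is the failure set of a skew linear instance.
\item[(ii)] Every set $E\subset[1/L,\infty)$ is the failure set of a pair of bounded skew-adjoint operators, with $\|B\|\le L$, on a Hilbert space that is separable when $E$ is countable. For $\lambda\notin E$ the convergence is strong.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $0\le\alpha\le1$ and $\beta=\sqrt{\alpha(2-\alpha)}$, take
\[
A_\alpha=\begin{pmatrix}i(1-\alpha)&\beta\\-\beta&i\alpha\end{pmatrix},\qquad
B_0=\begin{pmatrix}i&0\\0&0\end{pmatrix}.
\]
With $\nu=\mu+\alpha/\mu$,
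\begin{equation}\label{eq:factor}
D(u,\mu)=\bigl(\mu u+i(2-\alpha)-iu^2\bigr)(\mu u+i\alpha)+\beta^2=-i\mu u\,(u^2+i\nu u-2).
\end{equation}
If $\nu^2\ge8$, the roots of the quadratic are purely imaginary and hence not bad. If $\nu^2<8$, they satisfy $|u|^2=2$ and $2\re u=\pm\sqrt{8-\nu^2}$. So a bad root exists exactly when $\nu\le2$, that is, when
\[
|\mu-1|\le\sqrt{1-\alpha}.
\]
Choose $c=\frac12(\frac1a+\frac1b)\le1$ and $\alpha$ with $c\sqrt{1-\alpha}=\frac12(\frac1a-\frac1b)$. Then $(cA_\alpha,cB_0)$ fails exactly for $\frac1b\le\mu\le\frac1a$. Direct sums give finite unions.

(ii) Let $T(\tau)$ be the state matrix of $(A_1,B_0)$ at step size $\tau$. We claim that
\begin{equation}\label{eq:power}
\sup_{0<\tau\le\lambda}\ \sup_{k\ge0}\|T(\tau)^k\|<\infty\qquad\text{for each }\lambda>0.
\end{equation}
For $\tau\le\frac14$, the quantity
$\|x_k\|^2-2\tau\langle B_0(x_k-x_{k-1}),x_k\rangle+\frac12\|x_k-x_{k-1}\|^2$
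(with the real inner product) is nonincreasing \cite[Lemma~2.4]{MT}, and it is uniformly equivalent to the squared norm of the state. For every $\tau>0$, \eqref{eq:factor} shows that all eigenvalues lie in the closed unit disc and that those of modulus one are simple. Near a given $\tau$ these simple eigenvalues have continuous spectral projections, and the rest of the spectrum stays in a smaller disc. So $\sup_k\|T(\tau)^k\|$ is locally bounded, and \eqref{eq:power} follows by compactness.

On $\ell^2(E;\CC^2)$, let $A$ and $B$ act on coordinate $t\in E$ as $A_1/t$ and $B_0/t$. That coordinate evolves by $T(\lambda/t)$ and fails exactly when $\lambda=t$. If $\lambda\notin E$, every coordinate converges, and \eqref{eq:power} with dominated convergence gives strong convergence. The limit is a fixed point of \eqref{eq:frb}, hence a solution.
\end{proof}

The matrix $B_0$ has complex rank one, as does the forward operator of the family in \cite{S}. In this class the value $1/L$ is exact.

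\begin{theorem}[exact range of the threshold property in rank one]\label{thm:rank}
Let $A,B$ be monotone complex matrices with $\operatorname{rank}B=1$ and $\|B\|\le L$. If $a\in\Fail$ and $a<1/L$, then $[a,1/L]\subset\Fail$. Thus no window begins below $1/L$. The constant $1/L$ cannot be increased.
\end{theorem}

\begin{proof}
Sharpness follows from Theorem~\ref{thm:sets}. Since $\Fail$ is closed, it suffices to show that it contains a right neighbourhood of each of its points $\lambda<1$. Let $u$ be a bad root at $\lambda$ and put $z=1-u$. If $|z|<1$, a bad root persists by continuity. Assume $|z|=1$. With $h=\re u>0$ we have
\[
u^2=-2hz,\qquad \bar zu=-\bar u,\qquad \re(1/\bar u)=\tfrac12 .
\]
As $\ker B=\ker B^*$, we may assume $B=b\,e_1e_1^*$ with $|b|\le1$. Put $\omega=-2\lambda bz$, so that $|\omega|<2$ and
\[
M=\mu uI+(A+B)-\mu h\omega\,e_1e_1^*.
\]
If $Mx=0$ or $M^*x=0$, then $\re x^*Mx=0$ gives $\|x\|^2\le(\re\omega)|x_1|^2$. Hence $\re\omega\ge1$, and $\ker M$ and $\ker M^*$ are spanned by single vectors $x$ and $y$ with $x_1=y_1=1$. By Cauchy--Schwarz, $\kappa=y^*x$ satisfies $|\kappa-1|\le\re\omega-1<1$. So $\kappa\ne0$, and
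\[
|\omega-\kappa|\le|\omega-1|+\re\omega-1<|\omega|,
\]
where the last inequality follows from
\[
(|\omega|-\re\omega+1)^2-|\omega-1|^2=(|\omega|-\re\omega)^2+|\omega|(2-|\omega|)>0.
\]
Therefore $\re(\omega/\kappa)>\frac12=\re(1/\bar u)$.

The adjugate of $M$ is $c\,xy^*$ with $c\ne0$, so Jacobi's formula gives
\[
\partial_uD=c(\mu\kappa-2ub)=c\mu(\kappa-\omega\bar u)\ne0,\qquad \partial_\mu D=cu\kappa .
\]
The root is thus simple, and along it
\[
\frac{d|z|^2}{d\mu}=2\re\Bigl(\bar z\,\frac{\partial_\mu D}{\partial_uD}\Bigr)=2\lambda\re\frac1{\omega/\kappa-1/\bar u}>0 .
\]
Increasing $\lambda$ slightly makes $|z|<1$, so the root remains bad.
\end{proof}

\begin{remark}[context]
(i) The closest earlier work is \cite{S}. The quadratic in \eqref{eq:factor} is the characteristic equation of its matched skew, with $1/\lambda$ replaced by $1/\lambda+\alpha\lambda$. The proof of Theorem~\ref{thm:rank} extends its transversal-crossing argument from complex dimension one to any dimension.
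(ii) On linear instances \eqref{eq:frb} is an implicit--explicit multistep scheme. Testing the characteristic equation against a null vector, as in \eqref{eq:test}, is the numerical-range method used in \cite{RSSZ} to obtain sufficient conditions for unconditional stability of such schemes with noncommuting matrices. Disconnected ranges of stable gains are also classical in feedback theory. We know of no earlier study of the windows of \eqref{eq:frb}.
(iii) The solution set of $(A_\alpha,B_0)$ is a real plane, but windows do not depend on this degeneracy. The instance $(A_{3/4}+\delta I,B_0)$, $\delta>0$, has a unique solution. By \eqref{eq:test} its bad roots satisfy $|\im u|\ge\mu/2$, so none emerges from $u=0$. For small $\delta$ it therefore still fails at $\lambda=1$ and converges at $\lambda=3$.
\end{remark}

\section{The window law}\label{sec:law}

Without the rank restriction, windows occur arbitrarily close to $\frac1{2L}$. They cannot be prescribed freely there, however large the dimension.

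\begin{theorem}[window law]\label{thm:law}
Let $W(\varepsilon)$ be the supremum of $L(b-a)$ over all linear instances and all their windows $(a,b)$ with $La=\frac12+\varepsilon$. Then
\[
W(\varepsilon)=(2+o(1))\,\frac{\varepsilon}{\log(1/\varepsilon)}\qquad(\varepsilon\downarrow0).
\]
The same asymptotic formula holds if $A$ and $B$ are required to be skew-symmetric.
\end{theorem}

\begin{proof}
We centre coordinates at the critical mode $(u,\mu)=(1-i,2)$ of the matched skew:
\[
u=1-i+w,\qquad \mu=2-t,\qquad s=\mu u,
\]
\[
P=iu^2-s-2i=iw(w+2)+t(1-i+w).
\]
For real $t$,
\[
|1-u|^2=1-2\im w+|w|^2,\qquad \re P=(1+\re w)(t-2\im w).
\]
So a bad root with $-\im u\ge\mu/2$ has $w\in\Gamma_t:=\{w:|w|^2\le2\im w\le t\}$. For small $t>0$,
\begin{equation}\label{eq:cap}
|w|\le\sqrt t,\qquad P=O(\sqrt t),\qquad 0\le\re P\le t(1+\sqrt t)\qquad\text{on }\Gamma_t .
\end{equation}
The step size $\frac12+\varepsilon$ corresponds to $t_0=4\varepsilon/(1+2\varepsilon)$. Put $\ell=\log(1/t_0)$. Since $d\lambda/dt\to\frac14$ as $t\to0$, we must show that the extremal length in the variable $t$ is $(2+o(1))t_0/\ell$. Every $o(1)$ below refers to $t_0\downarrow0$.

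\medskip\noindent\textbf{Upper bound.}
Fix $r>2$ and put $\rho=rt_0/\ell$. Suppose that a real instance fails at $t_0$ and converges for $t_0<t\le t_0+\rho$. We derive a contradiction for small $t_0$ by allowing complex step sizes. All estimates are uniform in the instance.

\emph{Step 1: location of the roots.}
Roots come in conjugate pairs, so Lemma~\ref{lem:char}(iii) gives a bad root at $t_0$ with $w\in\Gamma_{t_0}$. Let $P_0$ be its value of $P$.

At the origin $\partial P/\partial w=2i$. Hence there is an absolute constant $R>0$ and a holomorphic local inverse $w=w(P,t)$ on $|P|,|t|<2R$, on which $\re u^2\le1$ and $\im u^2<0$. Let $f(P,t)$ denote $D$ in these coordinates. Since $\re P=-\im u^2-\re(\mu u)$, Lemma~\ref{lem:char}(ii) gives
\begin{equation}\label{eq:half}
f(P,t)=0\ \Longrightarrow\ \re P\ge0,\qquad\text{also for complex }t .
\end{equation}
In particular no $f(\cdot,t)$ vanishes identically.

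For real $t$ we have $|1-u|^2-1=\re P-t+O(|P|^2+t^2)$. By the implicit function theorem there is a smooth function $\varphi(\eta,t)=t+O(\eta^2+t^2)$, independent of the instance, such that near the origin $|1-u|^2-1$ has the sign of $\re P-\varphi(\im P,t)$. Write
\[
t=t_0+x,\qquad P=P_0+\alpha+i\beta,\qquad \delta=\ell^{-2},\qquad
\kappa=\partial_\eta\varphi(\im P_0,t_0)=O(\sqrt{t_0}),
\]
with $\alpha,\beta$ real, and consider only zeros with $|P-P_0|\le\delta$. The bad root satisfies $\re P_0\le\varphi(\im P_0,t_0)$. For $0<x\le\rho$ no root is bad, so every zero satisfies $\re P>\varphi(\im P,t)$. Taylor's formula gives an absolute constant $C$ such that these zeros obey
\begin{equation}\label{eq:stable}
\alpha':=\alpha-\kappa\beta+C\beta^2\ge(1-o(1))\,x\qquad(0<x\le\rho).
\end{equation}

\emph{Step 2: a superharmonic function.}
Let
\[
\Psi(P)=(1+i\kappa)(P-P_0)-\ell(P-P_0)^2,\qquad \re\Psi=\alpha-\kappa\beta-\ell\alpha^2+\ell\beta^2 .
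\]
For complex $|x|\le R$, every zero has $\alpha\ge-(1+o(1))t_0$, by \eqref{eq:cap} and \eqref{eq:half}. Also $\ell|\alpha|\le1/\ell$ and $\frac12\ell\beta^2-\kappa\beta\ge-\kappa^2/(2\ell)=-o(t_0)$. Hence every zero satisfies
\begin{equation}\label{eq:psi1}
\re\Psi\ge\tfrac12\max(\alpha,0)+\tfrac12\ell\beta^2-(1+o(1))t_0 .
\end{equation}
A zero with $|P-P_0|\ge\delta/2$ has $\alpha\ge\delta/4$ or $|\beta|\ge\delta/4$, so
\begin{equation}\label{eq:psi2}
\re\Psi\ge\ell^{-3}/32-2t_0>t_0\qquad(\delta/2\le|P-P_0|\le\delta).
\end{equation}
For $0<x\le\rho$, use $\alpha^2\le2\alpha'^2+2(\kappa-C\beta)^2\beta^2$ and $\ell\alpha'=O(1/\ell)$. With \eqref{eq:stable}, every zero satisfies
\begin{equation}\label{eq:psi3}
\re\Psi\ge\alpha'(1-2\ell\alpha')+\bigl(\ell-C-o(\ell)\bigr)\beta^2\ge(1-o(1))\,x .
\end{equation}
For $|x|\le R$ define
\[
H(x)=\min\Bigl(\{t_0\}\cup\bigl\{\re\Psi(P):f(P,t_0+x)=0,\ |P-P_0|\le\delta\bigr\}\Bigr).
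\]
This function is continuous and superharmonic. To see this near a given $x$, choose a zero-free circle about $P_0$ with radius in $(\delta/2,\delta)$. By \eqref{eq:psi2} only the zeros $P_j$ inside it matter, and if there are none then $H=t_0$ locally. By the residue theorem, the power sums of the numbers $e^{-\Psi(P_j)}$ are holomorphic in $x$. These numbers are therefore the eigenvalues of a holomorphic companion matrix, and $-\min_j\re\Psi(P_j)$ is the logarithm of its spectral radius. It is continuous, and by Vesentini's theorem \cite[Theorem~6.4.2]{R} the logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

By \eqref{eq:psi1}, \eqref{eq:psi3} and $\Psi(P_0)=0$, there are $d_0=(1+o(1))t_0$ and $\theta=1-o(1)$ with
\begin{equation}\label{eq:H}
H\ge-d_0,\qquad H(x)\ge\theta x\ \text{ on }[0,\rho],\qquad H(0)\le0 .
\end{equation}

\emph{Step 3: comparison.}
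Write $x=\rho(\zeta+1)^2/(4\zeta)$ with $|\zeta|\ge1$, and set
\[
h(x)=\frac{\theta\rho}2\bigl(1+\re\zeta^{-1}\bigr)-c\log|\zeta|,\qquad
c=\frac{d_0+\theta\rho}{\log(R/\rho)}=(1+o(1))\frac{t_0}{\ell}.
\]
The function $h$ is continuous, harmonic off $[0,\rho]$, and equal to $\theta x$ on $[0,\rho]$. On $|x|=R$ we have $|\zeta|\ge R/\rho$, so $h\le-d_0$ there. The minimum principle and \eqref{eq:H} give $H\ge h$ on $|x|\le R$.

Near $x=0$ put $\zeta=-e^\xi$ with $\re\xi\ge0$. Then $x=-\rho\sinh^2(\xi/2)$, and for fixed $t_0$,
\[
h(x)=(\theta\rho-2c)\re\sqrt{-x/\rho}+O(|x|)\qquad(x\to0),
\]
with the principal square root. Since $\theta\rho-2c=(r-2+o(1))t_0/\ell>0$, the mean of $h$ over a small circle about $0$ is positive. Superharmonicity gives $H(0)>0$, contradicting \eqref{eq:H}. As $r>2$ was arbitrary, the upper bound follows.

\medskip\noindent\textbf{Lower bound.}
Fix $\tau\in(0,1)$ and put $\sigma=\tau t_0/\ell$. We construct a skew instance that converges for $|t-t_0|\le\sigma$ and fails at a smaller $t$.

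\emph{Step 4: a weighted polynomial.}
There are a polynomial $q$ of some degree $d\ge1$ and a point $y_0<-1$, depending only on $\tau$, such that
\begin{equation}\label{eq:q}
\max_{-1\le y\le1}e^{d\tau y}|q(y)|<1<e^{d\tau y_0}|q(y_0)|.
\end{equation}
Indeed, let $\nu$ be the image under $\cos$ of the probability measure $(1+\tau\cos\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$. For $y=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$, we have $y-\cos\vartheta=\frac\zeta2(1-e^{i\vartheta}/\zeta)(1-e^{-i\vartheta}/\zeta)$. Expanding the logarithms gives
\[
U(y):=\int\log|y-y'|\,d\nu(y')=\log|\zeta/2|-\tau\re\zeta^{-1}.
\]
Thus $\tau y+U(y)=-\log2$ on $[-1,1]$. At $y_0=-\cosh\eta$ its value is $-\log2+\eta-\tau\sinh\eta$, which is larger for small $\eta>0$.

Take monic polynomials $q_d$ of degree $d$, with zeros in $[-1,1]$, whose normalized zero-counting measures converge weakly to $\nu$. Then $\frac1d\log|q_d(y_0)|\to U(y_0)$. Truncating the logarithm from below shows that $\limsup\frac1d\log|q_d(y_d)|\le U(y)$ whenever $y_d\to y\in[-1,1]$. By compactness, a constant multiple of $q_d$ satisfies \eqref{eq:q} for large $d$.

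\emph{Step 5: a model characteristic equation.}
Put
\[
X=\frac{1+P}{1-P},\qquad Y=\frac{1-s}{1+s}.
\]
At $(w,t)=(0,0)$ we have $X=1$ and $|Y|^2=5/13$, and the Jacobian of $(P,s)$ with respect to $(w,t)$ is $-4$. So $t$ is locally a holomorphic function of $(X,Y)$. Its Taylor polynomial $\chi(X,Y)$ of degree two satisfies
\[
\chi=t+O(|w|^3+|t|^3).
\]
Let $G=\sigma^dq\bigl((\chi-t_0)/\sigma\bigr)$, and let $\|G\|_1$ be the sum of the moduli of its coefficients as a polynomial in $X,Y$. As $t_0\to0$, $G$ tends to a nonzero multiple of $\chi^d$, so $\|G\|_1$ has a positive limit. Define
\[
n=\Bigl\lceil\frac{\log(\|G\|_1\sigma^{-d})}{2t_0}\Bigr\rceil\sim\frac{d\ell}{2t_0},\qquad g=\frac{X^nG}{\|G\|_1}.
\]
Then $e^{2nt_0}\sigma^d/\|G\|_1\to1$, $2n\sigma\to d\tau$, and $nt_0^{3/2}\to0$.

First let $t=t_0+\sigma y$ with $y\in[-1,1]$, and let $w\in\Gamma_t$. By \eqref{eq:cap},
\[
\log|X|=\tfrac12\log\Bigl(1+\frac{4\re P}{|1-P|^2}\Bigr)\le2t+O(t_0^{3/2}),\qquad
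\frac{\chi-t_0}\sigma=y+o(1).
\]
Hence, uniformly in $y$ and $w$,
\begin{equation}\label{eq:gsmall}
|g|\le e^{d\tau y}|q(y)|+o(1)<1 .
\end{equation}
Next let $t=t_1:=t_0+\sigma y_0$ and $w=i\xi/n$, with $\xi$ in a bounded subset of $\CC$. Then
\[
n\log X=2nP+O(n|P|^3)=-4\xi+2nt_1(1-i)+o(1),
\]
and therefore
\[
g=Ke^{-4\xi}+o(1),\qquad K=e^{-2int_1}e^{d\tau y_0}q(y_0).
\]
The modulus $|K|>1$ does not depend on $t_0$. So $\xi_*=\frac14\operatorname{Log}K$ is bounded and has a fixed positive real part. Let $\mathcal D$ be the closed $w$-disc given by $|\xi-\xi_*|\le\min(1,\frac12\re\xi_*)$. By Rouch\'e's theorem, for small $t_0$ the function $1-g$ at $t=t_1$ has a zero inside $\mathcal D$ and none on its boundary. Throughout $\mathcal D$ we have $u\ne0$ and
\[
|1-u|^2=1-2\re\xi/n+|\xi|^2/n^2<1 .
\]

\emph{Step 6: realization by skew matrices.}
Now fix a small $t_0$, and let
\[
\Omega=\{(w,t):|t-t_0|\le\sigma,\ t\in\R,\ w\in\Gamma_t\}\cup(\mathcal D\times\{t_1\}).
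\]
This set is compact, and $|Y|<1$ and $P\ne1$ on it. Write $g=\sum_{j=1}^pc_j\omega_jm_j$, where the $m_j$ are nonconstant monomials in $X,Y$, $|\omega_j|=1$, $c_j>0$ and $\sum c_j=1$. Let $E$ be the orthogonal projection of $\CC^p$ onto the line through $(\sqrt{c_j})_j$. The matrix
\[
Q=\diag(\omega_1,\dots,\omega_p,1,\dots,1)\begin{pmatrix}E&I-E\\I-E&E\end{pmatrix}
\]
is unitary. Set $m_{p+1}=\dots=m_{2p}=Y^N$. As $N\to\infty$, uniformly on $\Omega$,
\[
\det\bigl(I-\diag(m_j)_{j\le2p}\,Q\bigr)\longrightarrow\det\bigl(I-\diag(\omega_jm_j)_{j\le p}\,E\bigr)=1-g .
\]

For each $j\le2p$ introduce coordinates $v_{j,1},\dots,v_{j,d_j}$, where $d_j=\deg m_j$, and label them by the factors $X$ or $Y$ of $m_j$. Let $Z$ be the diagonal matrix of these labels. Define a unitary matrix $V$ by
\[
(Vv)_{j,1}=\sum_{j'}Q_{jj'}v_{j',d_{j'}},\qquad (Vv)_{j,l}=v_{j,l-1}\quad(2\le l\le d_j).
\]
The block of $I-ZV$ on the coordinates with $l<d_j$ is triangular with unit diagonal, and its Schur complement is $I-\diag(m_j)Q$. Thus $\det(I-ZV)=\det(I-\diag(m_j)Q)$.

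Take $N$ large, and then multiply $V$ by a unimodular number close to $1$ so that $I+V$ is invertible. In this way $\det(I-ZV)$ can be made arbitrarily close to $1-g$ on $\Omega$. By \eqref{eq:gsmall} and Rouch\'e's theorem, it then has no zero with $|t-t_0|\le\sigma$ and $w\in\Gamma_t$, and it has a zero with $t=t_1$ and $w\in\mathcal D$.

Let $\Pi$ be the projection onto the coordinates labelled $X$, and set
\[
A=(I-V)(I+V)^{-1}+i\Pi,\qquad B=i\Pi .
\]
Both matrices are skew-Hermitian, and $\|B\|=1$. With $\Delta=-P\,\Pi+s(I-\Pi)$,
\[
M(u,\mu)(I+V)=(I-V)+\Delta(I+V)=(I+\Delta)(I-ZV).
\]
So $D$ and $\det(I-ZV)$ have the same zeros on $\Omega$. For real $\mu$, a unit null vector $x$ of $M$ satisfies $\mu\re u+\|\Pi x\|^2\im u^2=0$. Hence every bad root has $-\im u\ge\mu/2$, and so $w\in\Gamma_t$. By Lemma~\ref{lem:char}(i), the instance converges for $|t-t_0|\le\sigma$ and fails at $t_1<t_0-\sigma$.

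Since $\Fail$ is closed, there is a window $(a,b)$ with $a<\frac12+\varepsilon$ and
\[
b-a\ge\tfrac14\cdot2\sigma=(2\tau+o(1))\,\frac{\varepsilon}{\log(1/\varepsilon)}.
\]
Multiplying $A$ and $B$ by $a/(\frac12+\varepsilon)<1$ moves the left endpoint to $\frac12+\varepsilon$ and lengthens the window. Since $\tau<1$ was arbitrary, the proof is complete.
\end{proof}

\begin{remark}[consequences]
(i) Convergence on a short interval forces convergence at all smaller step sizes. For each $r>2$ there is $\varepsilon_r>0$, independent of the dimension, such that for $0<\varepsilon<\varepsilon_r$ every linear instance that converges for
\[
\tfrac12+\varepsilon\le\lambda L\le\tfrac12+\varepsilon+\frac{r\varepsilon}{\log(1/\varepsilon)}
\]
also converges for every smaller $\lambda$. Otherwise the rescaling at the end of the proof would produce a window that is too long. By Step~6 and rescaling, the statement is false for $0<r<2$.
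(ii) Let $\Lambda$ be the infimum of $La$ over the unbounded windows $(a,\infty)$ of linear instances. Theorems~\ref{thm:sets} and~\ref{thm:law} give $\frac12<\Lambda\le1$. We have not determined $\Lambda$, and we make no claim about the length of windows for nonlinear operators.
(iii) The ingredients of the construction are classical. Step~4 is an instance of the Mhaskar--Saff theory of weighted polynomials \cite{MS}. Step~6 combines Halmos's unitary dilation \cite{H} with a delay-line realization and the Cayley transform.
\end{remark}

\end{document}
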